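# Active Learning at Almost Every Threshold, under Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Known exponential savings in active learning rest on assumptions about the unlabelled distribution. Without such assumptions, even halfplanes can require $\Omega(1/\epsilon)$ labels. We show that this obstruction is confined to a small set of decision thresholds. Consider classifiers $I(f_\theta(x)>t)$, where the score $f_\theta$ is bounded and analytic in $p$ parameters, as it is for linear models and smooth neural networks on bounded inputs. For every distribution and every $\theta$, all thresholds outside a set of measure $\beta$ can be learned with $(\ln(1/\epsilon)/\beta)^{O(p)}$ label queries. The result holds under arbitrary label noise of rate $\nu$, at an additional cost polynomial in $1+\nu/\epsilon$. The exponent $O(p)$ is optimal up to a constant factor, and the statement fails for scores that are only Lipschitz. The proof gives a distribution-free analysis of generalized binary search and then converts the search into a confidence-rated predictor.

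## 1 Introduction

An active learner can locate a threshold on the line with $O(\ln\frac1\epsilon)$ labels, whatever the distribution of the examples. The hope that richer models behave similarly motivates much of the subject, but it already fails in the plane. If the data lie on a circle and a halfplane cuts off a short arc, finding the arc takes $\Omega(1/\epsilon)$ queries [Das04].

The usual response is to restrict the distribution. Zhang [Zha] and Zhang and Chaudhuri [ZC14] give a general reduction from active learning to confidence-rated prediction. Their concrete application is to homogeneous linear classifiers under isotropic log-concave distributions, and [Zha] asks for other settings in which confidence-based learning beats disagreement-based learning. The same report points out the lack of a general analysis of generalized binary search.

We leave both the distribution and the weights of the classifier arbitrary, and exclude only a small set of values of one number, the decision threshold. Our main result (Theorem 3) is informally as follows.

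> For an analytic family of scores with $p$ parameters, a single active learner achieves excess error $\epsilon$ with $\big((1+\frac\nu\epsilon)\frac1\beta\ln\frac1\epsilon\big)^{O(p)}$ labels, for every distribution, every score in the family, and all but a $\beta$ fraction of the thresholds.

The learner knows neither the score nor the distribution. No density, margin or identifiability condition is imposed, and version spaces need not be convex or connected. For example, take a tanh network with any weights and any distribution on a bounded set. For almost every output bias, the network can be learned with polylogarithmically many labels. To our knowledge the guarantee for arbitrary weights is new even for linear classifiers.

The circle is hard only at thresholds near the extremes of the score. The difficulty is that a distribution could contain a different hard configuration at every threshold. Our main lemma (Lemma 3) rules this out. If hard configurations occupied many thresholds, one could move from one to the next and record more random bits in a labelling than the class can hold.

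## 2 The Problem and the Model

### 2.1 Scores and Thresholds

Let $\mathcal X$ be any measurable space and let $\Theta=[-1,1]^p$.

**Definition 1.** *Let $0<R\le1\le B$. A family of measurable scores $f_\theta:\mathcal X\to[0,1]$, $\theta\in\Theta$, is $(p,R,B)$-analytic if for every $x$ the map $\theta\mapsto f_\theta(x)$ has a holomorphic extension of modulus at most $B$ to*
$$\{z\in\mathbb C^p:\ \|z-\theta\|_\infty<R\text{ for some }\theta\in\Theta\}.$$

Suppose $\mathcal X\subset\mathbb R^d$ is compact and $(\theta,x)\mapsto f_\theta(x)$ is real-analytic near $\Theta\times\mathcal X$. By compactness the definition then holds after rescaling the scores. This covers linear and polynomial scores, and networks of any fixed architecture built from tanh, sigmoid, softplus, GELU and softmax units.

Throughout, $C$ denotes a constant depending only on $(p,R,B)$, and $c$ an absolute constant. Both may change from line to line. For $w=(\theta,t)\in\Theta\times[0,1]$, write
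$$w(x)=f_\theta(x)-t,\qquad h_w(x)=I(w(x)>0).$$
We call $w(x)$ the *margin* of $w$ at $x$. Cauchy's estimate bounds each partial derivative of $f_\theta(x)$ in $\theta$ by $B/R$, which gives the following.

**Fact 1.** *For $r\in(0,1)$ there is a set $\Theta_0\subset\Theta$ with $2\le|\Theta_0|\le(C/r)^p$ such that every $\theta$ has some $\theta_0\in\Theta_0$ with $\sup_x|f_\theta(x)-f_{\theta_0}(x)|\le r$. For each $x$, the set of $t$ with $h_{\theta,t}(x)\ne h_{\theta_0,t}(x)$ then has measure at most $r$.*

### 2.2 Query Model and Noise Model

Examples are drawn independently from an unknown distribution $D$ on $\mathcal X\times\{0,1\}$ with marginal $D_{\mathcal X}$. The learner sees the unlabelled examples and may query any of their labels. It cannot synthesize examples. Let $\mathrm{err}(h)=\mathbb P_D(h(x)\ne y)$.

**Definition 2.** *Let $\epsilon,\beta,\delta\in(0,\frac12]$ and $\nu\in[0,1]$. An algorithm is an $(\epsilon,\nu,\beta,\delta)$-learner if the following holds for every $D_{\mathcal X}$, every $\theta\in\Theta$, and all $t\in[0,1]$ outside a set of Lebesgue measure at most $\beta$. For every $D$ with marginal $D_{\mathcal X}$ and $\mathrm{err}(h_{\theta,t})\le\nu$, with probability at least $1-\delta$ the output $\hat h$ satisfies*
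$$\mathrm{err}(\hat h)\le\mathrm{err}(h_{\theta,t})+\epsilon.$$

The exceptional set may depend on $D_{\mathcal X}$ and $\theta$, but the noise is chosen after $t$. When $h_{\theta,t}$ is optimal in the class, this is the usual agnostic guarantee. The realizable case is $\nu=0$.

### 2.3 A Sample Complexity Result in Passive Learning

We use a standard consequence of the normalized VC bound.

**Lemma 1** (see [Zha, Lemma 1]). *Suppose a class of VC dimension $d$ contains a classifier of error at most $\nu$. With probability at least $1-\delta$, empirical risk minimization on $c\frac{\nu+\epsilon}{\epsilon^2}(d\ln\frac1\epsilon+\ln\frac1\delta)$ examples returns a classifier whose error is within $\epsilon$ of the best in the class.*

## 3 Existing Solutions

**Generalized Binary Search.** This strategy queries examples that split the version space evenly [FSST97, Das04, Now11]. It is competitive with the best strategy on the given pool [Das04]. Gonen, Sabato and Shalev-Shwartz [GSS13] obtain target-dependent guarantees by stopping early and taking a majority vote, as we will. Price and Zhou [PZ23] give a competitive agnostic algorithm when $\epsilon$ exceeds a constant multiple of $\nu$. These results compare an algorithm with the optimum. We show that the optimum is small.

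**Disagreement-, Margin- and Confidence-Based Learning.** The bounds in [Han07a, DHM07, BL13, ZC14] either assume a particular kind of distribution or involve a coefficient that may be as large as $1/\epsilon$. For nonlinear models the closest result is Friedman's [Fri09]. It bounds the disagreement coefficient of smoothly parametrized classes under a smooth density and nondegeneracy conditions.

**Distribution-Free Guarantees.** Worst-case label complexity is governed by the star number, which is infinite for halfplanes [HY15]. Hanneke [Han25] obtains the optimal leading term $d\nu^2/\epsilon^2$ for every VC class, but for halfplanes an additive term of order $1/\epsilon$ remains. Target-dependent analyses give $o(1/\epsilon)$ labels in the realizable case [BHV10, Han12], with no polylogarithmic rate in general. Other work obtains such rates by allowing comparison queries [KLMZ17], or by assuming a well-specified regression model and letting the final classifier abstain [ZN22]. We keep ordinary label queries and ordinary classification error.

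## 4 Active Learning at Almost Every Threshold

### 4.1 Products of Margins

Apart from Fact 1, analyticity enters only through the next lemma. Its determinant argument is the one used to bound the eluder dimension of linear classes [RV13].

**Lemma 2.** *Let $K\ge2$, $J\ge1$ and $0<a\le\frac12$. Let $w_1,\dots,w_L\in\Theta\times[0,1]$, and let each of $Q_1,\dots,Q_L$ be a product of at most $J$ functions of the form $w\mapsto w(x)$. Suppose that for every $i$,*
$$a_i:=-Q_i(w_i)\ge a^J\qquad\text{and}\qquad 0\le Q_i(w_j)\le Ka_i\ \text{ for all }j>i.$$
*Then $L\le C\,(KJ\ln\frac1a)^{p+3}$.*

*Proof.* Put $X=KJ\ln\frac1a$. Cover $\Theta\times[0,1]$ by $C$ cubes of half-side $R/4$ centred in it. At the cost of a factor $C$ in $L$, we may assume that all $w_i$ lie in one cube. We may also assume $L\ge4$. Translate the cube to the origin and rescale by $2/R$. The points now lie in $[-\frac12,\frac12]^{p+1}$, and each margin is holomorphic near the closed unit polydisc, with modulus at most $B+2$.

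Let $r=\lceil K\log_2L\rceil$ and
$$G_i=\left(\frac{Ka_i-Q_i}{(K+1)a_i}\right)^r.$$
Then $G_i(w_i)=1$, and $0\le G_i(w_j)\le(1+1/K)^{-r}\le1/L$ for $j>i$. On the polydisc,
$$|G_i|\le M:=\big(1+((B+2)/a)^J\big)^r,\qquad\text{where }\ln M\le CX\ln L.$$

By Parseval's identity, the Taylor coefficients of $G_i$ have Euclidean norm at most $M$. Keep the monomials of degree less than $b$ in each variable. By Cauchy–Schwarz, this changes $G_i$ by at most $CM2^{-b}$ on $[-\frac12,\frac12]^{p+1}$. Some $b\le CX\ln L$ makes the change at most $1/L$.

Let $u_i$ be the real part of the retained coefficient vector, and let $\phi_j$ be the vector of retained monomials evaluated at $w_j$. These vectors lie in $\mathbb R^{b^{p+1}}$ and satisfy
$$\|u_i\|\le M,\qquad\|\phi_j\|\le C,\qquad\langle u_i,\phi_i\rangle\ge\tfrac12,\qquad|\langle u_i,\phi_j\rangle|\le\tfrac2L\quad(j>i).$$
Set $\Sigma_i=M^{-2}\mathrm{Id}+\sum_{j>i}\phi_j\phi_j^\top$. Then $u_i^\top\Sigma_iu_i\le2$, so Cauchy–Schwarz gives $\phi_i^\top\Sigma_i^{-1}\phi_i\ge\frac18$. Hence $\det\Sigma_{i-1}\ge\frac98\det\Sigma_i$, and
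$$(9/8)^L\le\frac{\det\Sigma_0}{\det\Sigma_L}\le(1+CLM^2)^{b^{p+1}}.$$
Thus $L\le C(X\ln L)^{p+2}$. The lemma follows because $(\ln L)^{p+2}\le CL^{1/(p+3)}$. ∎

### 4.2 Generalized Binary Search

Fix a pool $U$ of $n\ge1$ examples, a finite set $\Theta_0\subset\Theta$, and $\zeta\in(0,\frac12]$. Repeated examples count as distinct members of the pool. Put
$$W=\Theta_0\times[0,1],\qquad N=(n+1)|\Theta_0|,\qquad\lambda=\Big\lceil\log_2\frac{8N}\zeta\Big\rceil,\qquad k=C\Big(\frac{\lambda^6}{\zeta}\Big)^{p+4},$$
with $C$ sufficiently large. The members of $W$ induce at most $N$ labellings of $U$. For a probability distribution $\pi$ on $\Theta_0$, let $\mu$ be the product of $\pi$ and Lebesgue measure on $[0,1]$.

Generalized binary search stalls when the version space is nearly unanimous on each example separately. On the circle, every remaining hypothesis may still differ from the majority somewhere. The next lemma says that such hypotheses have small total measure, whatever $\pi$ is.

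**Lemma 3.** *Consider finitely many disjoint measurable subsets of $W$, called blocks. Suppose each block $\Gamma$ has a labelling $y_\Gamma$ of $U$ such that*
$$\mu\{w\in\Gamma:h_w(x)\ne y_\Gamma(x)\}\le\mu(\Gamma)/k\qquad\text{for every }x\in U.\tag{1}$$
*Then*
$$\sum_\Gamma\mu\{w\in\Gamma:h_w(x)\ne y_\Gamma(x)\text{ for some }x\in U\}\le\zeta.$$

*Proof.* Suppose the sum exceeds $\zeta$. Write $\Gamma(w)$ for the block containing $w$. Call $x$ a *dissent* of $w$ if $h_w(x)\ne y_{\Gamma(w)}(x)$.

**Step 1: fixing a scale.** Discard every $w$ with $|w(x)|\le\zeta/(4n)$ for some $x\in U$. Since $t$ is uniform, this removes measure at most $\zeta/2$. For each remaining $w$ that has a dissent, let $x_w$ be its first dissent of largest absolute margin.

Classify these $w$ by the sign of $w(x_w)$ and by the number $g\in\{1,\frac12,\frac14,\dots\}$ for which $|w(x_w)|\in(g/2,g]$. Since $g>\zeta/(4n)$, we have $g/2>2^{-\lambda}$, so there are at most $2\lambda$ classes. One class $A_0$ therefore has measure at least $\xi:=\zeta/(4\lambda)$.

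Replacing $(f_\theta,t)$ by $(1-f_\theta,1-t)$ negates all margins and flips all labels outside a null set. We may thus assume that the sign is negative. Every $w\in A_0$ then has nonzero margins on $U$, and
$$-g\le w(x_w)<-g/2,\qquad h_w(x)=y_{\Gamma(w)}(x)\ \text{ whenever }|w(x)|>g.\tag{2}$$
Set
$$T=\lambda^2,\qquad\Delta=\frac{8Tg}{\xi},\qquad s=2\lambda\Delta,\qquad K=\frac{32s}g=\frac{2048\lambda^4}\zeta.$$

**Step 2: moving within a block.** Call $U^+\subseteq U$ *admissible* for $w\in A_0$ if $|U^+|<\lambda$ and $w(x)>g$ for all $x\in U^+$. For such a set define
$$Q_{w,U^+}(v)=v(x_w)\prod_{x\in U^+}v(x).$$
By (2), $y_{\Gamma(w)}=1$ on $U^+\cup\{x_w\}$, and $-Q_{w,U^+}(w)\ge2^{-\lambda^2}$.

For measurable $E\subseteq A_0$, let $\mathrm{Jump}(E)$ consist of those $w\in E$ such that every admissible $U^+$ satisfies
$$\mu\big\{v\in E\cap\Gamma(w):Q_{w,U^+}(v)>K|Q_{w,U^+}(w)|\big\}>T\mu(\Gamma(w))/k.\tag{3}$$
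We claim that
$$\mu(E\setminus\mathrm{Jump}(E))\le\xi/(4T).\tag{4}$$

Fix a block $\Gamma$ and start from $Z=\Gamma\cap(E\setminus\mathrm{Jump}(E))$. While $Z$ is nonempty, choose $w_i\in Z$ and an admissible set $U_i^+$ violating (3), and put $Q_i=Q_{w_i,U_i^+}$. Delete from $Z$:

- every $v$ with $Q_i(v)>K|Q_i(w_i)|$;
- every $v$ that disagrees with $y_\Gamma$ somewhere on $U_i^+\cup\{x_{w_i}\}$, which includes $w_i$ itself.

By (1) and the failure of (3), each round deletes measure at most $(T+\lambda)\mu(\Gamma)/k$. Every survivor $v$ satisfies $0\le Q_i(v)\le K|Q_i(w_i)|$. Lemma 2, with $J=\lambda$ and $a=2^{-\lambda}$, shows that $Z$ is empty after at most $L=C(\lambda^6/\zeta)^{p+3}$ rounds. Summing over blocks bounds the left side of (4) by $2LT/k$. Our choice of $k$ ensures $k\ge8LT^2/\xi$, which proves (4).

In particular, $\mathrm{Jump}(A_0)$ contains some $w$. Taking $U^+=\emptyset$ in (3) gives a $v$ with $1\ge v(x_w)>Kg/2=16s$. Hence $\Delta\le1$.

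**Step 3: raising the threshold.** Let
$$\mathrm{Raise}(E)=\{(\theta,t)\in E:(\theta,t')\in E\text{ for some }t'\in[t+g,t+\Delta]\}.$$
For fixed $\theta$, no two thresholds in $E\setminus\mathrm{Raise}(E)$ differ by an amount in $[g,\Delta]$. They therefore occupy measure at most $g$ in any interval of length $\Delta$. As $\Delta\le1$,
$$\mu(E\setminus\mathrm{Raise}(E))\le g\lceil1/\Delta\rceil\le\xi/(4T).\tag{5}$$
Define $A_j=\mathrm{Jump}(\mathrm{Raise}(A_{j-1}))$ for $j=1,\dots,T$. By (4) and (5), $\mu(A_T)\ge\xi/2$, so $A_T$ is nonempty.

**Step 4: a random walk.** Start at a fixed $w\in A_T$ with $U^+=U^-=\emptyset$, and toss $T$ fair coins. After $i$ steps the walk will satisfy
$$w\in A_{T-i},\qquad w(x)>g\text{ on }U^+,\qquad w(x)<-g\text{ on }U^-,\qquad|U^+|+|U^-|\le i.\tag{6}$$
The walk *succeeds*, and stops, if $|U^+|=\lambda$ at the end of a step. Otherwise it runs for $T$ steps.

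At the start of step $i$, the set $U^+$ is admissible for $w$. By (2) and (6), $y_{\Gamma(w)}$ equals $1$ on $U^+$ and $0$ on $U^-$, and $x_w$ lies in neither set. Step $i$ has three parts.

1. If coin $i$ is tails, put $v=w$ and add $x_w$ to $U^-$. If it is heads, choose $v\in\mathrm{Raise}(A_{T-i})\cap\Gamma(w)$ such that $Q_{w,U^+}(v)>K|Q_{w,U^+}(w)|$ and $h_v=y_{\Gamma(w)}$ on $U^+\cup U^-\cup\{x_w\}$; then add $x_w$ to $U^+$.
2. Remove from $U^+$ every $x$ with $v(x)\le s$.
3. Raise the threshold of $v$ by an amount in $[g,\Delta]$ to reach a new $w\in A_{T-i}$.

The choice in part 1 is possible. By (1), agreement on at most $T$ examples excludes measure at most $T\mu(\Gamma(w))/k$, and (3) supplies more than that. Part 3 is possible because $v\in\mathrm{Raise}(A_{T-i})$ in both cases. Afterwards the margins on $U^-$ are below $-g$, and those on $U^+$ exceed $s-\Delta\ge g$. So (6) is maintained. All choices are made without looking at future coins.

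**Step 5: success is likely.** Consider
$$\Psi=\prod_{x\in U^+}\frac{w(x)}s,$$
evaluated at the current hypothesis. Initially $\Psi=1$. Part 1 leaves it unchanged on tails, and multiplies it by more than $K|w(x_w)|/s>16$ on heads. Part 2 removes only factors that are at most $1$. Part 3 multiplies each of at most $\lambda$ factors by at least $1-\Delta/s=1-\frac1{2\lambda}$, so it at worst halves $\Psi$.

Suppose at least $T/2$ coins are heads and the walk does not succeed. Then it ends with $\Psi\ge16^{T/2}2^{-T}=2^T$. But margins are at most $1$ and $s\ge g$, so $\Psi\le g^{-\lambda}<2^T$. Hence the walk succeeds with probability at least $\frac12$.

**Step 6: success is unlikely.** Fix a labelling $y$ of $U$. Call a step *$y$-positive* if its example $x_w$ has $y(x_w)=1$. Whether a step is $y$-positive is determined before its coin is used.

Suppose the walk succeeds and its final hypothesis labels $U$ by $y$. Examples never leave $U^-$, and $y=0$ there, so every $y$-positive step was heads. Also $y=1$ on the $\lambda$ members of the final $U^+$, so there were at least $\lambda$ such steps. The probability that the first $\lambda$ $y$-positive steps exist and are all heads is at most $2^{-\lambda}$.

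There are at most $N$ possible final labellings. The walk therefore succeeds with probability at most $N2^{-\lambda}<\frac12$, contradicting Step 5. ∎

We apply the lemma to greedy search with early stopping.

**Algorithm 1: Generalized Binary Search, after [Das04, GSS13]**

1. **Inputs:** pool $U$, finite set $\Theta_0$, prior $\pi$, parameter $\zeta$. Set $V=W$ and $q=\lceil k\lambda\rceil$.
2. Find the $x\in U$ maximizing $\min_{y\in\{0,1\}}\mu\{w\in V:h_w(x)=y\}$.
3. If this value exceeds $\mu(V)/k$ and fewer than $q$ labels have been queried, query $x$, keep the part of $V$ that agrees with the answer, and go to step 2.
4. Otherwise, return the $\mu$-majority label in $V$ for each example of $U$.

**Theorem 1.** *For every pool $U$ and finite $\Theta_0$, there is a random choice of $\pi$ with the following property. Algorithm 1 makes at most $q\le C(\lambda^7/\zeta)^{p+4}$ queries, and for every $\theta\in\Theta_0$,*
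$$\int_0^1\mathbb P\big(\text{given answers from }h_{\theta,t},\text{ it mislabels some example of }U\big)\,dt\le2\zeta.$$

*Proof.* First fix $\pi$. The algorithm is a decision tree whose leaves partition $W$ into at most $N$ nonempty sets. A leaf at depth $q$ has measure at most $(1-1/k)^q\le e^{-\lambda}\le\zeta/N$, so these leaves have total measure at most $\zeta$. Every other leaf satisfies (1) with its majority labelling. By Lemma 3, the algorithm fails on a set of $\mu$-measure at most $2\zeta$.

Now consider the zero-sum game in which one player picks $\theta\in\Theta_0$ and the other picks one of the finitely many trees that arise from some prior. The loss is the measure of the set of thresholds on which the tree fails. We have shown that every mixed strategy $\pi$ has a response with loss at most $2\zeta$. The minimax theorem gives a distribution over trees whose loss is at most $2\zeta$ against every $\theta$. ∎

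Using Fact 1 with $r=\zeta/n$ extends the theorem to every $\theta\in\Theta$, with failure probability $3\zeta$. So at a random threshold, any pool can be labelled exactly with a number of queries polylogarithmic in its size.

### 4.3 Confidence-Rated Prediction

A confidence-rated predictor is a randomized map $P:\mathcal X\to\{0,1,\perp\}$, where $\perp$ denotes abstention. Following [ZC14], we measure
$$\mathrm{abs}(P)=\mathbb P(P(x)=\perp),\qquad\mathrm{dis}(P,h)=\mathbb P(P(x)\notin\{h(x),\perp\}).$$
We build such a predictor from the search, using the one-inclusion graph of [HLW94]. For the connection between zero-error prediction and disagreement-based learning, see [EYW12].

For a pool $U$, let $Y(U)$ be the set of its labellings by $W$. Join two labellings if they differ on exactly one example. Every nonempty subset $Y$ of a Boolean cube has a vertex with at most $\log_2|Y|$ neighbours in $Y$. To see this, split $Y$ along a nonconstant coordinate and apply induction to the smaller part. Repeatedly removing such a vertex and directing its remaining edges away from it orients $Y(U)$ with out-degree at most $\log_2N$. Fix one such orientation for each $U$.

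**Algorithm 2: A Confidence-Rated Predictor**

1. **Inputs:** labelled sample $S$ of size $n-1$, test example $x$, and $\Theta_0,\zeta$.
2. Randomly permute the $n$ examples to form $U$, and draw the random tree of Theorem 1 for $U$. Call a labelling $y$ *solved* if the tree, answered according to $y$, returns $y$.
3. At most two members of $Y(U)$ agree with $S$. If there are none, abstain. If there is one, return its label for $x$.
4. If there are two, they form an edge $y\to y'$. Abstain if $y$ is solved, and otherwise return $y'(x)$.

The tree is only simulated, so Algorithm 2 makes no label queries.

**Theorem 2.** *Let $\theta\in\Theta_0$. Let $P_t$ be the predictor obtained from $n-1$ independent examples from any $D_{\mathcal X}$, labelled by $h_{\theta,t}$. Then*
$$\mathbb E\,\mathrm{abs}(P_t)\le\frac{3q}n\ \text{ for every }t,\qquad\int_0^1\mathbb E\,\mathrm{dis}(P_t,h_{\theta,t})\,dt\le\frac{2\zeta\log_2N}n.$$

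*Proof.* Condition on $U$ and the tree. The position of the test example is then uniform. Let $y^*$ be the true labelling of $U$.

A wrong prediction occurs only on an edge leaving $y^*$, and only if $y^*$ is unsolved. There are at most $\log_2N$ such edges, so Theorem 1 gives the second bound.

An abstention occurs only on an edge leaving $y^*$ or on an edge joining $y^*$ to a solved neighbour. Run the tree on $y^*$. At most $q$ neighbours differ from $y^*$ at a queried position. All other neighbours reach the same leaf, so at most one of them is solved. Hence at most $\log_2N+q+1\le3q$ positions cause an abstention. ∎

### 4.4 Agnostic Active Learning

A sample of size about $\delta/\nu$ probably contains no noisy label, so it can be labelled by the noise-free search. This device appears in [Han07b]. We use that sample to build a predictor and then query only where the predictor abstains, as in [ZC14]. Predicted and queried labels are combined as in [DHM07].

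**Algorithm 3: Agnostic Active Learning at Almost Every Threshold**

1. **Inputs:** $\epsilon,\nu,\beta,\delta$. Take $\Theta_0$ from Fact 1 with $r=\beta\epsilon/8$. Let $d$ be the VC dimension of $\mathcal H_0=\{h_w:w\in W\}$, and set
$$n=1+\Big\lfloor\frac\delta{4(\nu+\epsilon)}\Big\rfloor,\qquad\zeta=\frac{\beta\delta^2\epsilon}{272(\nu+\epsilon)\log_2N},\qquad m=\Big\lceil c\,\frac{\nu+\epsilon}{\epsilon^2}\Big(d\ln\frac1\epsilon+\ln\frac1\delta\Big)\Big\rceil.$$
2. Draw $n-1$ examples and label them by the search of Theorem 1. Let $P$ be the predictor that Algorithm 2 builds from them.
3. Draw $m$ fresh examples. Query those on which $P$ abstains, and give the others their predicted labels. If this requires more than $12qm/(\delta n)$ queries, stop before exceeding that number and return any member of $\mathcal H_0$.
4. Return an empirical risk minimizer in $\mathcal H_0$ for these $m$ examples.

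**Theorem 3.** *For every $(p,R,B)$-analytic family, Algorithm 3 is an $(\epsilon,\nu,\beta,\delta)$-learner. Its output belongs to the class, and its number of label queries is at most*
$$C\,\Lambda^{10p+44},\qquad\text{where }\Lambda=\frac{(1+\nu/\epsilon)\ln(1/\epsilon)}{\beta\delta}.$$

*Proof.* Fix $D_{\mathcal X}$ and $\theta$. Let $\theta_0$ be as in Fact 1, and write $h_0=h_{\theta_0,t}$.

*The exceptional thresholds.* The integral over $t$ of $\mathbb P(h_0(x)\ne h_{\theta,t}(x))$ is at most $r$. So outside a set of measure $\beta/2$,
$$\mathbb P(h_0(x)\ne h_{\theta,t}(x))\le\epsilon/4.\tag{7}$$
Let $P^*$ be the predictor built from the examples of step 2 when they are labelled by $h_0$. Let $F_t$ be the event that either the search fails when answered by $h_0$, or $\mathrm{dis}(P^*,h_0)>\epsilon/4$. Theorems 1 and 2, Markov's inequality and $n\ge\delta/(4(\nu+\epsilon))$ give
$$\int_0^1\mathbb P(F_t)\,dt\le2\zeta+\frac{8\zeta\log_2N}{\epsilon n}\le\frac{34\zeta(\nu+\epsilon)\log_2N}{\epsilon\delta}=\frac{\beta\delta}8.$$
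Hence $\mathbb P(F_t)\le\delta/4$ outside a second set of measure $\beta/2$. Neither set depends on the label noise. Fix $t$ outside both, and fix any $D$ with $\mathrm{err}(h_{\theta,t})\le\nu$.

*Correctness.* By (7), $\mathrm{err}(h_0)\le\nu+\epsilon/4$. With probability at least $1-\delta/4$, all true labels in step 2 therefore agree with $h_0$. If they do and $F_t$ does not occur, then $P=P^*$. It remains to analyse steps 3 and 4 with $P^*$ in place of $P$.

By Theorem 2 and Markov's inequality, the query limit is exceeded with probability at most $\delta/4$. Now condition on a predictor $P^*$ with $\mathrm{dis}(P^*,h_0)\le\epsilon/4$. Let $\widetilde{\mathrm{err}}$ denote error with respect to the labels assigned in step 3.

Replacing a label by $h_0(x)$ cannot decrease the loss of any $h$ minus the loss of $h_0$. Step 3 either keeps the true label or makes this replacement, except with probability $\mathrm{dis}(P^*,h_0)$. So for every $h$,
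$$\mathrm{err}(h)-\mathrm{err}(h_0)\le\widetilde{\mathrm{err}}(h)-\widetilde{\mathrm{err}}(h_0)+\epsilon/2,\tag{8}$$
and $\widetilde{\mathrm{err}}(h_0)\le\nu+\epsilon/2$. By Lemma 1, $\widetilde{\mathrm{err}}(\hat h)\le\widetilde{\mathrm{err}}(h_0)+\epsilon/4$ with probability at least $1-\delta/4$. Together with (7) and (8), this gives $\mathrm{err}(\hat h)\le\mathrm{err}(h_{\theta,t})+\epsilon$. The four failure probabilities sum to at most $\delta$.

*Label complexity.* Since $2^d\le(d+1)|\Theta_0|$, each of $d$, $\log_2N$ and $\lambda$ is at most $C\ln\frac1{\epsilon\beta\delta}\le C\Lambda$. Also $1/\zeta\le C\Lambda^3$, so $q\le C\Lambda^{10(p+4)}$. Finally $m/(\delta n)\le C\Lambda^4$, and the algorithm makes at most $q+12qm/(\delta n)$ queries. ∎

**Corollary 1.** *Fix $\delta$. In the realizable case there is one algorithm with the following property. For every $D_{\mathcal X}$, every $\theta$ and almost every $t$, and for all sufficiently small $\epsilon$, it achieves error $\epsilon$ with probability at least $1-\delta$ using $(\ln\frac1\epsilon)^{O(p)}$ labels.*

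*Proof.* Put $j=\max(2,\lceil\log_2\frac1\epsilon\rceil)$ and run Algorithm 3 with accuracy $2^{-j}$ and $\beta=j^{-2}$. By the Borel–Cantelli lemma, almost every $t$ is exceptional for only finitely many $j$. ∎

### 4.5 Lower Bounds on Label Complexity

**Theorem 4.** *The following hold even if the learner knows $D_{\mathcal X}$ and may query any point.*

*(1) For every $p$ and $\epsilon\le e^{-8p}$, there is a $(p,1,2)$-analytic family for which every $(\epsilon,0,\frac14,\frac14)$-learner needs at least $\frac12\lfloor\ln(1/\epsilon)/(8p)\rfloor^p-1$ labels.*

*(2) For every small $\epsilon$, there is a one-parameter family, $1$-Lipschitz in its parameter, for which every $(\epsilon,0,\frac14,\frac14)$-learner needs $\Omega(\epsilon^{-1/2})$ labels.*

*(3) For linear scores in dimension $p\ge2$, with $\beta$ small and $\epsilon$ sufficiently small in terms of $\beta$, every $(\epsilon,0,\beta,\frac14)$-learner needs $\Omega_p(\beta^{-(p-1)/2})$ labels.*

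*Proof.* Suppose $L$ classifiers each differ from a common labelling on one example, these examples are distinct, and all examples have mass greater than $\epsilon$. Fix the randomness of a learner that makes at most $q'$ queries, and run it on the common labelling. It can succeed on at most $q'$ targets whose example it queries, and on at most one other. Its success probability averaged over the targets is thus at most $(q'+1)/L$.

In each part we exhibit scores $\theta_1,\dots,\theta_L$ that form such a configuration for almost every $t$ in an interval of length $4\beta$. Averaging Definition 2 over these scores and this interval gives $(q'+1)/L\ge9/16$, so $q'\ge L/2-1$.

For (1) and (2), take functions $\varphi_j:\Theta\to[0,1]$ with $\varphi_j(\theta_i)=I(i=j)$. Let $D_{\mathcal X}$ be uniform on $\{1,\dots,M\}\times\{1,\dots,L\}$, where $ML<1/\epsilon$, and set
$$f_\theta(a,j)=\frac{a-\varphi_j(\theta)}M.$$
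For $t\in(\frac{a-1}M,\frac aM)$, the classifier $h_{\theta_i,t}$ differs from $(a',j)\mapsto I(a'\ge a)$ exactly at $(a,i)$.

For (1), let $\kappa=\lfloor\ln(1/\epsilon)/(8p)\rfloor$, let the $L=\kappa^p$ points $\theta_j$ form the grid $\{0,\frac1\kappa,\dots,\frac{\kappa-1}\kappa\}^p$, and put
$$\varphi_j(\theta)=\prod_{l=1}^p\frac1{\kappa^2}\sum_{b,b'=0}^{\kappa-1}\cos\big(2\pi(b-b')(\theta-\theta_j)_l\big).$$
This is a product of normalized Fejér kernels. It has the required values on the grid, lies in $[0,1]$ for real $\theta$, and has modulus at most $e^{2\pi\kappa p}$ when all imaginary parts are below $1$ in absolute value. With $M=\lceil e^{2\pi\kappa p}\rceil$ the family is $(p,1,2)$-analytic, and $ML<e^{8\kappa p}\le1/\epsilon$.

For (2), take $M=L=\lceil\epsilon^{-1/2}\rceil-1$, $\theta_j=j/L$ and $\varphi_j(\theta)=\max(0,1-L|\theta-\theta_j|)$.

For (3), we use the example of [Das04, GSS13]. Let $f_\theta(x)=\frac12(1+\theta\cdot x/\sqrt p)$ on the unit sphere. Choose $L=\Omega_p(\beta^{-(p-1)/2})$ unit vectors $\theta_j$ with pairwise inner products at most $1-8\beta\sqrt p$, and let $D_{\mathcal X}$ be uniform on them. For $t$ in the interval of length $4\beta$ just below $\frac12(1+1/\sqrt p)$, the classifier $h_{\theta_i,t}$ is positive only at $\theta_i$. ∎

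By Theorem 3 and part (1), the optimal realizable label complexity over analytic families is $(\ln\frac1\epsilon)^{\Theta(p)}$ at constant $\beta$ and $\delta$. The score in part (2) is computed by three ReLU units, so Theorem 3 does not extend to ReLU networks with arbitrary weights.

### 4.6 Pros and Cons

Theorem 3 can give an exponential advantage over disagreement-based querying, already for linear scores. (For related separations see [GSS13].) Take $f_\theta(x)=\frac12(1+\theta\cdot x)$ on the $\ell_1$ unit ball of $\mathbb R^3$, with target weights $\theta=e_3$. Place mass $40\epsilon$ uniformly on the segment from $-e_3$ to $e_3$, and the rest uniformly on the origin-centred circle of radius $\frac12$ in the plane $x_3=0$.

Until an example from the segment arrives, every new example lies in the disagreement region, so CAL [CAL94] queries it. With probability at least $0.9$, its first $\lfloor1/(400\epsilon)\rfloor$ queries all lie on the circle and reveal only one bit about $t$. Any one output has error at most $\epsilon$ on a set of thresholds of measure at most $\frac1{20}$. With this budget, CAL's success probability averaged over $t$ is therefore at most $0.2$. Algorithm 3 needs only polylogarithmically many labels.

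The result has three limitations. Its constants are large, and the algorithm enumerates a grid whose size is exponential in $p$. The learner needs an upper bound $\nu$ on the noise and does not detect an exceptional threshold. Finally, the power of $\nu/\epsilon$ is $O(p)$, whereas the standard lower bound is $\Omega(\nu^2/\epsilon^2)$ [Kää06]. Our bound is polylogarithmic whenever $\nu/\epsilon$ is, but for fixed $\nu>0$ and small $\epsilon$ the bound of [Han25] is better.

## 5 Conclusion and Open Questions

For analytic scores, no distribution and no choice of weights can make active learning hard at more than a small set of thresholds. Generalized binary search attains polylogarithmic label complexity at the remaining thresholds, and a confidence-rated predictor carries this guarantee to arbitrary noise. Three questions remain.

- Can the dependence on the noise be reduced to $\nu^2/\epsilon^2$? A version of Theorem 2 with zero error at most thresholds would suffice.
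- For linear scores with arbitrary weights, can the power of $\ln\frac1\epsilon$ be made independent of the dimension? Theorem 4(1) uses nonlinear scores.
- Can the search be implemented with an empirical risk minimization oracle in place of a grid?
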